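\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Sp}{\mathcal{H}}
\newcommand{\HM}{\mathcal{H}_M}
\newcommand{\HP}{\mathcal{H}_M^+}
\newcommand{\gl}{g_\lambda}
\newcommand{\gm}{g_{M,\lambda}}
\newcommand{\tg}{\widetilde g}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}

\title{A Short Proof of Exponential Convergence of Classification Errors\\ for SGD with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features and stochastic gradient descent (SGD) make kernel classifiers affordable on large datasets. Yashima, Nitanda and Suzuki proved that, under the strong low-noise condition, a fixed number of features suffices for the classification error of averaged SGD to reach the Bayes error exponentially fast. Their proof combines operator perturbation theory with an earlier stability analysis of SGD. We give a short, self-contained proof that needs neither. It uses the monotonicity of the derivative of the loss and one elementary tail inequality, applied once to the features and once to the iterates. The theorem is recovered in full, explicit constants included, with fewer features and without Lipschitz smoothness of the loss.
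\end{abstract}

\section{Introduction}

The cost of training a kernel classifier grows quickly with the sample size. Random features \citep{rahimi2008} replace the kernel by an average of $M$ randomly drawn terms, after which one step of SGD costs $O(M)$ operations. The question is how much accuracy is lost.

Under the \emph{strong low-noise condition}, the excess classification error can decay exponentially \citep{koltchinskii2005}. For kernel SGD, this was shown by \citet{pillaud2018} for the squared loss and by \citet{nitanda2019} for a class of smooth convex losses. \citet[Theorem 3]{yashima2021} showed that the exponential rate survives the use of random features, once $M$ exceeds a threshold that does not depend on the target error. We give a simpler proof of this theorem.

Their proof has two substantial parts. The first compares the regularized minimizers for the exact and approximate kernels. It uses a Bernstein inequality for operators, a perturbation bound for operator square roots, and isometries that carry functions between the two hypothesis spaces in both directions. The second part is imported, with modifications, from \citet{nitanda2019}. There the mean of the SGD output is located by a convergence analysis in expectation, and its fluctuation is controlled by algorithmic stability, a Doob martingale and the inequality of \citet{pinelis1994}.

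\paragraph{Remark}
Related later results concern other settings. \citet{yamasaki2021} treat the squared loss with features drawn from an optimized distribution. \citet{vigogna2022} give a general reduction from exponential rates to uniform approximation and uniform concentration. For random features and SGD, those two properties are what has to be proved.

\paragraph{Our Contributions}
We keep the outline of \citet{yashima2021}, which shows that the output is uniformly closer to the Bayes rule than the margin, and we replace both of its substantial parts.

First, we take the optimality equation of the exact minimizer and change its kernel while keeping its coefficients. The resulting function is an average of $M$ independent bounded functions, and one line of monotonicity shows that it is close to the approximate minimizer. No operators appear (Section~\ref{sec:rf}).

Second, we multiply the error of the $t$-th iterate by $\gamma+t-1$, where $\gamma$ is the offset in the learning rate. At each step this rescaled error shrinks and then receives a bounded increment that, on average, does not point outward. The error of the weighted output is a multiple of the \emph{unweighted} average of the rescaled errors. The tail inequality already used for the features therefore bounds it directly, with no analysis of the mean and no stability argument (Section~\ref{sec:main}).

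All proofs, including that of the tail inequality, are in the appendix. They use only textbook facts about Hilbert spaces and reproducing kernels.

\section{Problem Setting}

\subsection{Binary Classification Problem}
Let $(X,Y)\sim\rho$ take values in $\mathcal X\times\{-1,1\}$, let $\rho_{\mathcal X}$ be the law of $X$, and put $\mu(x)=\rho(Y=1\mid x)$. The classification error $\mathcal R(g)=\mathbb P[\sgn g(X)\ne Y]$ has minimum $\mathcal R^*=\mathcal R(2\mu-1)$. Training uses a loss $l(\zeta,y)=\phi(y\zeta)\ge0$, with risk $\loss(g)=\E[l(g(X),Y)]$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L^2(\rho_{\mathcal X})$ and $L^\infty(\rho_{\mathcal X})$. As usual, $L^2(\rho_{\mathcal X})$ is taken to be separable.

\subsection{Kernel Methods and Random Features}
Given a jointly measurable feature $\varphi(x,\omega)$ and a probability measure $\tau$, define
\[
k_\omega(x,x')=\varphi(x,\omega)^\top\varphi(x',\omega),\qquad
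k=\E_{\omega\sim\tau}[k_\omega],\qquad
k_M=\frac1M\sum_{i=1}^M k_{\omega_i},
\]
where $\omega_1,\dots,\omega_M\sim\tau$ are independent. A complex feature, such as a Fourier feature, is regarded as the pair of its real and imaginary parts. Let $\Sp$, $\HM$ and $\HP$ be the reproducing kernel Hilbert spaces (RKHSs) of $k$, $k_M$ and $k+k_M$. For $\lambda>0$, let $\gl$ and $\gm$ be the minimizers of $\loss(g)+\frac\lambda2\|g\|^2$ over $\Sp$ and $\HM$, each space with its own norm.

\subsection{Averaged Stochastic Gradient Descent}
After drawing the features, the algorithm starts at $g_1\in\HM$ and reads independent samples $(x_t,y_t)\sim\rho$. Written in $\HM$, SGD on the feature coefficients is
\begin{equation}\label{eq:sgd}
g_{t+1}=g_t-\eta_t\bigl(\partial_\zeta l(g_t(x_t),y_t)\,k_M(\cdot,x_t)+\lambda g_t\bigr),
\qquad \eta_t=\frac{2}{\lambda(\gamma+t)}.
\end{equation}
The output after $t$ steps is
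\begin{equation}\label{eq:avg}
\overline g_{t+1}=\sum_{i=1}^{t+1}\frac{2(\gamma+i-1)}{(2\gamma+t)(t+1)}\,g_i .
\end{equation}
This is Algorithm 1 of \citet{yashima2021}.

\section{Error Analysis of Random Features}\label{sec:rf}

We first compare $\gl$ with $\gm$, under three conditions on the loss and the features.

\begin{asm}\label{as:loss}
For each $y$, the function $l(\cdot,y)$ is convex, differentiable and $G$-Lipschitz.
\end{asm}

\begin{asm}\label{as:bdd}
We have $|\varphi(x,\omega)|\le R$ for all $x$ and $\omega$.
\end{asm}

The two regularized objectives are then continuous and strongly convex, so $\gl$ and $\gm$ exist and are unique.

\begin{asm}\label{as:int}
There is $p\in[0,1)$, and for each $\delta'\in(0,1]$ a constant $C(\delta')>0$, such that with probability at least $1-\delta'$,
\[
\|f\|_\infty\le C(\delta')\,\|f\|_{\HP}^{p}\,\|f\|_2^{1-p}\qquad\text{for all }f\in\HP.
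\]
\end{asm}

The following bound is proved in Appendix~\ref{app:rf}.

\begin{thm}\label{thm:rf}
Let Assumptions \ref{as:loss}--\ref{as:int} hold, and put $\epsilon=\frac{2GR^2}{\lambda}\sqrt{\frac{2\log(2/\delta')}{M}}$. With probability at least $1-2\delta'$ over the features,
\[
\|\gm-\gl\|_\infty\le R\sqrt{\frac{2G\epsilon}{\lambda}}
+C(\delta')\Bigl(2\|\gl\|_\Sp^2+\frac{G\epsilon}{\lambda}\Bigr)^{p/2}\epsilon^{1-p}.
\]
\end{thm}

\paragraph{Comparison to Previous Results}
The rate is $O(M^{-\min\{1/4,\,(1-p)/2\}})$. Its exponent is twice that of \citet[Theorem 1]{yashima2021}. Their Theorem 1 also covers nondifferentiable losses, which their main theorem excludes.

Combining the optimality equation with monotonicity is a standard method in the stability theory of support vector machines \citep[Chapter 5]{steinwart2008}. Stability under a change of kernel was studied by \citet{christmann2018} and \citet{kohler2022}. The latter work is the closest to Theorem~\ref{thm:rf}, and its $L^2$ bound already yields the rate $M^{-1/4}$ in $L^2$. Its uniform bound requires $k_M$ to be uniformly close to $k$, which is not assumed here. Approximating a function with bounded coefficients by a Monte Carlo average in $L^2$ is an idea of \citet{rahimi2009}.

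\section{Main Result}\label{sec:main}

The remaining conditions concern the classification problem. The first is the strong low-noise condition.

\begin{asm}\label{as:noise}
For some $\delta\in(0,1/2)$, almost surely $|\mu(X)-1/2|>\delta$.
\end{asm}

The other two relate the loss to the labels through the link function $h_*$ \citep{zhang2004}.

\begin{asm}\label{as:link}
Almost surely $0<\mu(X)<1$. For each $q\in(0,1)$, the function $\zeta\mapsto q\phi(\zeta)+(1-q)\phi(-\zeta)$ has a unique minimizer $h_*(q)$, and $h_*$ is strictly increasing.
\end{asm}

\begin{asm}\label{as:bayes}
Some $g_*\in\Sp$ is a Bayes rule, that is, it minimizes $\loss$ over all measurable functions.
\end{asm}

Uniqueness gives $h_*(1-q)=-h_*(q)$, so we may define
\[
m=h_*(\tfrac12+\delta)=-h_*(\tfrac12-\delta)>0,\qquad B=\|g_*\|_\Sp .
\]
Here $m$ is the margin denoted $m(\delta)$ by \citet{yashima2021}. Minimizing the risk conditionally on $X$ shows that every Bayes rule equals $h_*(\mu(X))$ almost surely. Hence, almost surely,
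\begin{equation}\label{eq:margin}
\sgn g_*(X)=\sgn(2\mu(X)-1),\qquad m\le|g_*(X)|\le RB.
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:loss}--\ref{as:bayes} hold. Every sufficiently small $\lambda>0$ satisfies $\|\gl-g_*\|_\infty\le m/2$. Fix any $\lambda$ with this property, any $\delta'\in(0,1/2)$, and
\begin{equation}\label{eq:M}
M\ge\max\left\{\frac{2^{25}G^4R^8}{\lambda^4m^4},\
\frac{8G^2R^4}{\lambda^2B^2}\Bigl(\frac{16\,C(\delta')B}{m}\Bigr)^{\frac2{1-p}}\right\}\log\frac2{\delta'}.
\end{equation}
With probability at least $1-2\delta'$ over the features, the following holds. If $\gamma\ge3$, $g_1\in\HM$ and $T\ge1$ satisfy
\begin{equation}\label{eq:T}
\frac{\gamma(\gamma-1)\|g_1-\gm\|_{\HM}^2}{(2\gamma+T)(T+1)}\le\frac{m^2}{64R^2},
\end{equation}
then for every $t\ge T$, with expectation over the training samples,
\[
\E\bigl[\mathcal R(\overline g_{t+1})-\mathcal R^*\bigr]
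\le2\exp\left(-\frac{\lambda^2(2\gamma+t)\,m^2}{2^{15}G^2R^4}\right).
\]
\end{thm}

The proof is in Appendix~\ref{app:main}. The next two paragraphs check that the statement contains Theorem 3 of \citet{yashima2021}. They are not used in the proof.

\paragraph{Conditions on $\lambda$, $\gamma$ and $T$}
Our assumptions are all among theirs, and their proof selects $\lambda$ by the same property. Their condition $\eta_1\le1/(2\lambda)$ is exactly $\gamma\ge3$, and \eqref{eq:T} is one of their two conditions on $T$. Their bound has $9\cdot2^{12}$ where ours has $2^{15}=8\cdot2^{12}$. We do not need Lipschitz smoothness of the loss, the associated restriction on $\eta_1$, their bound on $\|g_1\|_{\HM}$, or their other condition on $T$.

\paragraph{Number of Features}
The complete statement in their Appendix E requires at least $32(R/\xi)^4\log(2/\delta')$ features,\footnote{Their logarithm is $\log(2R^2/(\nu\delta'))$, where $\nu\le R^2$ is the norm of the integral operator of $k$. Their appendix prints $\delta$ in this place, and their main text has the intended $\delta'$. The abbreviated threshold in their main text has order $(C(\delta')^4/\lambda^3)^{\max\{2,1/(1-p)\}}\log(1/\delta')$, with higher powers of both $C(\delta')$ and $1/\lambda$ than \eqref{eq:M}.} where $\xi$ is the minimum of four quantities. Two of these are
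\[
\xi_1=2\Bigl(\frac{m}{16\,C(\delta')B}\Bigr)^{\frac1{1-p}},\qquad
\xi_2=\frac{\lambda m^2}{768R^2GB}\le\frac{\lambda m}{768RG}\le\frac{\lambda B}{768G},
\]
where the inequalities use $m\le RB$. Now $32R^4/\xi_2^4$ exceeds the first entry of the maximum in \eqref{eq:M}, and $32R^4/(\xi_1\xi_2)^2$ exceeds the second. So every $M$ they allow satisfies \eqref{eq:M}. As $\lambda\to0$, their threshold grows like $\lambda^{-6}$ and ours like $\lambda^{-4}$.

\section{Conclusion}
The errors caused by sampling features and by sampling data can be controlled by the same two facts: the derivative of the loss is bounded, and it is monotone. With one elementary tail inequality, they give the exponential rate of \citet{yashima2021} without operator concentration or a stability analysis of SGD. We have not tried to optimize the number of features.

\appendix
\part*{Appendix}

\section{A Useful Tail Inequality}

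The following variant of the inequality of \citet{pinelis1994} uses his potential $\cosh(s\|\cdot\|)$. The martingale property is replaced by the one-sided condition familiar from approachability \citep{blackwell1956}, and the proof is a chord bound as in \citet{hoeffding1963}.

\begin{prop}\label{prop:tail}
In a separable real Hilbert space, let $z_1$ be deterministic and $z_{i+1}=u_i+v_i$ for $1\le i\le n$. Suppose that, for some filtration $(\mathcal F_i)$, $u_i$ is $\mathcal F_i$-measurable, $v_i$ is $\mathcal F_{i+1}$-measurable, and
\[
\|u_i\|\le\|z_i\|,\qquad \|v_i\|\le c,\qquad \E[\langle u_i,v_i\rangle\mid\mathcal F_i]\le0 .
\]
If $\overline z$ is a convex combination of $z_1,\dots,z_{n+1}$ with deterministic weights, then for all $r>0$,
\[
\mathbb P\bigl[\|\overline z\|\ge\|z_1\|+r\bigr]\le2\exp\Bigl(-\frac{r^2}{2nc^2}\Bigr).
\]
\end{prop}

\begin{proof}
Put $b=\|u_i\|$ and write $\langle u_i,v_i\rangle=\theta bc$, with $\theta=0$ if $b=0$. Then $|\theta|\le1$, $\E[\theta\mid\mathcal F_i]\le0$, and
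\[
\|z_{i+1}\|^2\le b^2+2\theta bc+c^2=\tfrac{1+\theta}2(b+c)^2+\tfrac{1-\theta}2(b-c)^2 .
\]
For $s>0$, the function $w\mapsto\cosh(s\sqrt w)$ is a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Applying it gives
\[
\cosh(s\|z_{i+1}\|)\le\cosh(sb)\cosh(sc)+\theta\sinh(sb)\sinh(sc).
\]
The last term has nonpositive conditional mean, $b\le\|z_i\|$, and $\cosh(sc)\le e^{s^2c^2/2}$. By induction,
\[
\E\cosh(s\|z_i\|)\le e^{s\|z_1\|+ns^2c^2/2}\qquad(1\le i\le n+1).
\]
Since $\cosh(s\|\cdot\|)$ is convex, the same bound holds for $\overline z$. By Markov's inequality and $\cosh x\ge e^x/2$, the probability in question is at most $2e^{ns^2c^2/2-sr}$. Take $s=r/(nc^2)$.
\end{proof}

\section{Basic Properties of the Minimizers}

By the reproducing property and Assumption~\ref{as:bdd}, $\sup_x|f(x)|\le R\|f\|$ in both $\Sp$ and $\HM$. The norm for a sum of kernels satisfies \citep{aronszajn1950}
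\begin{equation}\label{eq:sum}
\|f+f'\|_{\HP}^2\le\|f\|_\Sp^2+\|f'\|_{\HM}^2\qquad(f\in\Sp,\ f'\in\HM).
\end{equation}
For a function $g$, define $a_g(x,y)=-\partial_\zeta l(g(x),y)/\lambda$. The loss is Lipschitz and convex, so pointwise
\begin{equation}\label{eq:mono}
|a_g|\le G/\lambda,\qquad (a_g-a_f)(g-f)\le0 .
\end{equation}
Write $\E_\rho[af]=\int a(x,y)f(x)\,\mathrm d\rho$. At a minimizer, the derivative of the objective in any direction $f$ vanishes. By dominated convergence, this says that
\begin{equation}\label{eq:opt}
\langle\gl,f\rangle_\Sp=\E_\rho[a_{\gl}f]\quad(f\in\Sp),\qquad
\langle\gm,f\rangle_{\HM}=\E_\rho[a_{\gm}f]\quad(f\in\HM).
\end{equation}
Taking $f=\gm$ shows that $\|\gm\|_{\HM}\le GR/\lambda$.

\section{Proof of Theorem \ref{thm:rf}}\label{app:rf}

\begin{proof}
Let $a=a_{\gl}$, which does not depend on the sampled features. By the Riesz theorem there is $\tg\in\HM$ with
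\begin{equation}\label{eq:tg}
\langle\tg,f\rangle_{\HM}=\E_\rho[af]\qquad(f\in\HM).
\end{equation}
Put $f_\omega(x)=\E_\rho[a\,k_\omega(\cdot,x)]$, so that $|f_\omega|\le GR^2/\lambda$. Taking $f=k_M(\cdot,x)$ in \eqref{eq:tg} and $f=k(\cdot,x)$ in \eqref{eq:opt} gives
\[
\tg=\frac1M\sum_{i=1}^Mf_{\omega_i},\qquad \gl=\E_{\omega\sim\tau}[f_\omega].
\]
Apply Proposition~\ref{prop:tail} in $L^2(\rho_{\mathcal X})$ with $z_1=0$, $u_i=z_i$, $v_i=f_{\omega_i}-\gl$, $c=2GR^2/\lambda$, $\overline z=z_{M+1}$ and $r=M\epsilon$. It shows that $\|\tg-\gl\|_2\le\epsilon$ with probability at least $1-\delta'$. We work on the intersection of this event with that of Assumption~\ref{as:int}.

By \eqref{eq:opt}, \eqref{eq:tg} and \eqref{eq:mono},
\begin{align*}
\|\gm-\tg\|_{\HM}^2&=\E_\rho[(a_{\gm}-a)(\gm-\tg)]
\le\E_\rho[(a_{\gm}-a)(\gl-\tg)]\le\frac{2G\epsilon}\lambda,\\
\|\tg\|_{\HM}^2&=\E_\rho[a\tg]=\|\gl\|_\Sp^2+\E_\rho[a(\tg-\gl)]\le\|\gl\|_\Sp^2+\frac{G\epsilon}\lambda .
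\end{align*}
The first line gives $\|\gm-\tg\|_\infty\le R\sqrt{2G\epsilon/\lambda}$. The second, with \eqref{eq:sum} and Assumption~\ref{as:int}, gives $\|\tg-\gl\|_\infty\le C(\delta')(2\|\gl\|_\Sp^2+G\epsilon/\lambda)^{p/2}\epsilon^{1-p}$. Add the two bounds.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We need two more propositions. The first supplies $\lambda$. It plays the role of Proposition A of \citet{nitanda2019}, and we prove it by the classical weak compactness argument for Tikhonov regularization.

\begin{prop}\label{prop:lambda}
Under the assumptions of Theorem~\ref{thm:main}, $\|\gl\|_\Sp\le B$ for all $\lambda>0$, and $\|\gl-g_*\|_\infty\to0$ as $\lambda\to0$.
\end{prop}

\begin{proof}
For any Bayes rule $g\in\Sp$, the definition of $\gl$ gives
\[
0\le\loss(\gl)-\loss(g)\le\tfrac\lambda2\bigl(\|g\|_\Sp^2-\|\gl\|_\Sp^2\bigr).
\]
So $\|\gl\|_\Sp\le\|g\|_\Sp$ and $\loss(\gl)\to\loss(g_*)$. Every sequence $\lambda\to0$ thus has a subsequence along which $\gl$ converges weakly to some $g\in\Sp$, and hence pointwise and boundedly. Then $\loss(g)=\loss(g_*)$, so $g$ is a Bayes rule, and along the subsequence
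\[
\|\gl-g\|_\Sp^2\le2\|g\|_\Sp^2-2\langle\gl,g\rangle_\Sp\to0 .
\]
Since $g=g_*$ almost surely, $\|\gl-g_*\|_\infty\le R\|\gl-g\|_\Sp\to0$. The original sequence was arbitrary, so the claim follows.
\end{proof}

The second proposition is the entire analysis of SGD. High-probability bounds without smoothness are also known for projected SGD with this type of averaging, by way of a generalized Freedman inequality \citep{harvey2019}. Rescaling a regularized iterate by its time index is familiar from Pegasos \citep{shalev2011}.

\begin{prop}\label{prop:sgd}
Let Assumptions \ref{as:loss} and \ref{as:bdd} hold. Fix the features, $g_1\in\HM$ and $\gamma\ge1$, and put $D=\|g_1-\gm\|_{\HM}$. For all $t\ge1$ and $r>0$,
\[
\mathbb P\Bigl[\|\overline g_{t+1}-\gm\|_{\HM}\ge\frac{2\gamma D}{2\gamma+t}+r\Bigr]
\le2\exp\Bigl(-\frac{\lambda^2(2\gamma+t)r^2}{2^7G^2R^2}\Bigr).
\]
\end{prop}

\begin{proof}
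Let $z_i=(\gamma+i-1)(g_i-\gm)$, so that $\|z_1\|_{\HM}=\gamma D$. Multiplying step $i$ of \eqref{eq:sgd} by $\gamma+i$ gives $z_{i+1}=u_i+v_i$, where
\[
u_i=(\gamma+i-2)(g_i-\gm),\qquad v_i=2\bigl(a_{g_i}(x_i,y_i)\,k_M(\cdot,x_i)-\gm\bigr).
\]
Here $\|u_i\|_{\HM}\le\|z_i\|_{\HM}$ and $\|v_i\|_{\HM}\le4GR/\lambda$. Let $\mathcal F_i$ be generated by the first $i-1$ samples. By \eqref{eq:opt} and \eqref{eq:mono},
\[
\E[\langle u_i,v_i\rangle_{\HM}\mid\mathcal F_i]
=2(\gamma+i-2)\,\E_\rho[(a_{g_i}-a_{\gm})(g_i-\gm)]\le0 .
\]
Finally, the weights in \eqref{eq:avg} sum to one, so
\[
\overline g_{t+1}-\gm=\frac2{2\gamma+t}\cdot\frac1{t+1}\sum_{i=1}^{t+1}z_i .
\]
Apply Proposition~\ref{prop:tail} with $n=t$, $c=4GR/\lambda$ and deviation $(2\gamma+t)r/2$, and use $t\le2\gamma+t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The claim about $\lambda$ follows from Proposition~\ref{prop:lambda}. For the $\epsilon$ of Theorem~\ref{thm:rf}, condition \eqref{eq:M} says exactly that
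\[
\frac{G\epsilon}\lambda\le\frac{m^2}{2^{11}R^2},\qquad
\Bigl(\frac\epsilon B\Bigr)^{1-p}\le\frac m{16\,C(\delta')B}.
\]
Since $m\le RB$ and $\|\gl\|_\Sp\le B$, we have $2\|\gl\|_\Sp^2+G\epsilon/\lambda\le(3B/2)^2$. Hence, with probability at least $1-2\delta'$, Theorem~\ref{thm:rf} gives
\[
\|\gm-\gl\|_\infty\le\frac m{32}+\frac32\cdot\frac m{16}=\frac m8 .
\]
Fix such features. For $\gamma\ge3$ and $t\ge T$, condition \eqref{eq:T} gives
\[
\Bigl(\frac{2\gamma D}{2\gamma+t}\Bigr)^2\le\frac{6\gamma(\gamma-1)D^2}{(2\gamma+T)(T+1)}
\le\frac{6m^2}{64R^2}<\Bigl(\frac{5m}{16R}\Bigr)^2 .
\]
Take $r=m/(16R)$ in Proposition~\ref{prop:sgd}. Outside an event of probability at most
\[
2\exp\Bigl(-\frac{\lambda^2(2\gamma+t)m^2}{2^{15}G^2R^4}\Bigr),
\]
we have $\|\overline g_{t+1}-\gm\|_\infty<3m/8$, and therefore
\[
\|\overline g_{t+1}-g_*\|_\infty<\frac{3m}8+\frac m8+\frac m2=m .
\]
By \eqref{eq:margin}, $\overline g_{t+1}$ then has the sign of $2\mu-1$ almost surely, and its excess classification error is zero. On the exceptional event the excess error is at most one. Taking expectations proves the theorem.
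\end{proof}

\end{document}
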